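# THE SHARP LIMIT OF THERMAL RECTIFICATION FOR A SEMILINEAR PDE WITH NONLOCAL RADIATION INTERFACE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary, source-free heat equation with nonlocal radiation conditions for a body between two heat reservoirs, and ask how much the heat flow can change when the reservoir temperatures are exchanged. For diffuse-gray walls and temperature-independent coefficients, the ratio of the two flows is smaller than the positive root $2.6296\ldots$ of $R^4=(R+1)^3$, whatever the shape of the body and its cavities. For each pair of temperatures, we find the exact supremum over the coefficients. It is independent of the geometry and is not attained. Frequency-dependent emissivities can exceed this value, and we determine the sharp asymptotic trade-off between rectification and heat flow in that case. Finally, if temperature-dependent conductivities are ordered between two reference laws, no body rectifies better than a slab with two layers. A network of six rods shows that layering need not be optimal without such an ordering.

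**Key words.** Thermal rectification, semilinear elliptic equations, nonlocal interface conditions, optimal design, sharp bounds

**AMS subject classifications.** 35J65, 35Q79, 49J20, 80M50

## 1. Introduction

In an apparatus for the sublimation growth of crystals, heat travels by conduction through a crucible and by radiation across the cavity inside it. Meyer, Philip, and Tröltzsch [9] analyzed the optimal heating of such an apparatus. Here we ask how strongly their model can favor one direction of heat flow over the other, that is, how good a thermal diode it can be.

Let $\Omega$ consist of an opaque solid $\Omega_s$ and transparent cavities $\Omega_g$ with walls $\Gamma_r$. Without a heat source, the state equation of [9] for the temperature $y>0$ is

$$
\begin{aligned}
-\operatorname{div}(\kappa\nabla y)&=0 &&\text{in }\Omega_s\text{ and }\Omega_g,\\
\kappa_g\Big(\frac{\partial y}{\partial n_r}\Big)_g-\kappa_s\Big(\frac{\partial y}{\partial n_r}\Big)_s&=G(\sigma y^4)&&\text{on }\Gamma_r,\\
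\kappa_s\frac{\partial y}{\partial n_0}+\varepsilon\sigma y^4&=\varepsilon\sigma y_0^4&&\text{on }\Gamma_0=\partial\Omega .
\end{aligned}\tag{1.1}
$$

Here $\kappa$ is the conductivity, $\varepsilon$ the emissivity, $\sigma$ the Stefan–Boltzmann constant, and $G$ the nonlocal radiation operator. The normals point out of the solid.

Conduction and radiation are both governed by symmetric operators, but one acts on $y$ and the other on $y^4$. For this reason, the linearized equation in [9] contains $G(\bar y^3\,\cdot\,)$, whereas the adjoint equation contains $\bar y^3G^*$. Reciprocity is lost once the state $\bar y$ varies along the wall.

To measure this loss, we split $\Gamma_0$ into two terminals $\Gamma_1,\Gamma_2$ and set $y_0=T_i$ on $\Gamma_i$. Let $Q(T_1,T_2)$ be the resulting heat flow from the first terminal to the second. Given $0<T_c<T_h$, we consider the design problem

$$
\text{maximize}\quad \frac{Q_+}{Q_-},\qquad Q_+:=Q(T_h,T_c),\quad Q_-:=-Q(T_c,T_h),\tag{P}
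$$

over $\kappa$ and $\varepsilon$. Freezing the coefficients gives the bound $(T_h/T_c)^3$. This leaves open whether a suitable arrangement of cavities and conducting bridges rectifies arbitrarily well.

We prove that it cannot. In every geometry, the optimal value of (P) is the positive root $R_*(\tau)$ of

$$
(R+\tau)^4=(1+R)^3(1+R\tau^4),\qquad \tau=T_c/T_h,\tag{1.2}
$$

and $R_*(\tau)<R_*(0)=2.6296\ldots$. If $\varepsilon$ may depend on the frequency, the ratio is unbounded, but large ratios require extremely small flows. Among designs whose flow $Q_+$ is at least a fraction $q$ of the black-body emission of all surfaces at temperature $T_h$, the optimal ratio is asymptotic to

$$
\Big(1-\frac{T_c}{T_h}\Big)\frac{\log(1/q)}{\log\log(1/q)}\qquad(q\to0).
$$

The solvability of (1.1) was studied by Tiihonen [15], Laitinen and Tiihonen [7], and Druet [3], and that of the frequency-dependent model by Amosov [1]. Optimal control is treated in [9, 10].

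Rectification has a separate literature. We mention Peyrard [11] and Go and Sen [4] for the mechanism in bulk materials, and Dames [2] for bars made of two segments with power-law conductivities. Shih et al. [14] optimized two-segment bars and found the limit $3$ for conductivities that are affine in the temperature. Kang, Yang, and Urban [6] treated two phase-change segments. Latella, Ben-Abdallah, and Nikbakht [8] showed that radiative systems can rectify without temperature-dependent optical properties.

The optima in [2, 6, 14] refer to a prescribed one-dimensional arrangement, and the two-segment calculation is not new. Our contribution is the matching upper bound for arbitrary geometries, with nonlocal exchange and any number of materials. To our knowledge, neither this bound nor the spectral trade-off was known. As a by-product, the limit $3$ of [14] holds for all three-dimensional bodies with affine conductivities.

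The proof uses the classical Dirichlet and Thomson principles [12]. Comparison with a linear medium is also familiar from nonlinear composites [13]. The bound becomes sharp because we compare both states with the linearization at one particular temperature, through two different changes of the temperature scale.

Section 2 fixes the assumptions, and Section 3 proves a comparison result for a general class of systems. The upper bound for (P) follows in Section 4, and its sharpness in Section 5. Sections 6 and 7 treat frequency-dependent emissivities and temperature-dependent conductivities. Section 8 lists some numerical values.

## 2. The mathematical setting

We include frequency dependence from the start and impose the following conditions.

**(A1)** $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain with boundary $\Gamma_0$. The set $\Omega_g$ is a finite, possibly empty, union of Lipschitz domains with disjoint closures in $\Omega$. Its boundary $\Gamma_r$ is piecewise $C^{1,\delta}$.

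**(A2)** $\kappa\in L^\infty(\Omega)$ has a positive lower bound. The emissivity $\varepsilon(x,\nu)$ is measurable on $(\Gamma_0\cup\Gamma_r)\times(0,\infty)$, is at most $1$, and has a positive lower bound. It is called *gray* if it does not depend on $\nu$.

**(A3)** $\Gamma_0$ is the disjoint union of measurable sets $\Gamma_1,\Gamma_2$ with nonempty relative interiors, and $y_0=T_i>0$ on $\Gamma_i$.

The bounds in (A2) may vary from one design to another.

**Notation.** We write $\Gamma=\Gamma_0\cup\Gamma_r$ and $V^\infty=H^1(\Omega)\cap L^\infty(\Omega)$. The closed interval with endpoints $T_1,T_2$ is denoted by $J$. Frequencies are measured in temperature units, so Planck's function is

$$
B(\nu,t)=\frac{15\sigma}{\pi^4}\,\frac{\nu^3}{e^{\nu/t}-1},\qquad \int_0^\infty B(\nu,t)\,d\nu=\sigma t^4 .
$$

Let $K$ be the integral operator on $\Gamma_r$ with kernel

$$
\omega(x,z)=\Xi(x,z)\,\frac{|n_r(x)\cdot(z-x)|\,|n_r(z)\cdot(z-x)|}{\pi|z-x|^4},
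$$

where $\Xi=1$ if the open segment from $x$ to $z$ lies in $\Omega_g$, and $\Xi=0$ otherwise. The kernel is nonnegative and symmetric. Beyond this, we only need that $K1=1$ a.e., see [15] and [9, Lemma 3.2]. With $\varepsilon=\varepsilon(\cdot,\nu)$, set

$$
G_\nu=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon .
$$

The net radiative loss is

$$
\mathcal N(y)=\int_0^\infty G_\nu B(\nu,y)\,d\nu\ \text{ on }\Gamma_r,\qquad
\mathcal N(y)=\int_0^\infty\varepsilon\,\big(B(\nu,y)-B(\nu,y_0)\big)\,d\nu\ \text{ on }\Gamma_0 .
$$

A *state* is a function $y\in V^\infty$ with values in $J$ such that

$$
\int_\Omega\kappa\nabla y\cdot\nabla v\,dx+\int_\Gamma\mathcal N(y)\,v\,ds=0\qquad\forall v\in V^\infty.\tag{2.1}
$$

Its heat flow is $Q=-\int_{\Gamma_1}\mathcal N(y)\,ds$. For gray emissivities, $G_\nu=G$, and (2.1) is the weak form of (1.1). In the geometry of [9], the state is then the unique solution given by [9, Theorem 4.1].

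## 3. Auxiliary results

Section 3.1 rewrites radiation as an exchange along links between pairs of points. Sections 3.2 and 3.3 give estimates for any system of this form, so that they can be reused in Sections 4, 6, and 7.

### 3.1. The nonlocal radiation operator

The next lemma is the continuous version of the total exchange areas of radiation engineering [5].

**Lemma 3.1.** *There is a measurable kernel $h_\nu(x,z)=h_\nu(z,x)\ge0$ with $\int_{\Gamma_r}h_\nu(x,z)\,ds_z=\varepsilon(x,\nu)$ such that*

$$
(G_\nu\varphi)(x)=\int_{\Gamma_r}h_\nu(x,z)\,(\varphi(x)-\varphi(z))\,ds_z\qquad\forall\varphi\in L^\infty(\Gamma_r).
$$

*Proof:* Since $I-K=(I-(1-\varepsilon)K)-\varepsilon K$, we have

$$
G_\nu=\varepsilon-\sum_{n\ge0}\varepsilon K\big((1-\varepsilon)K\big)^n\varepsilon .
$$

The series converges in the operator norm of $L^\infty(\Gamma_r)$. Each term has a nonnegative symmetric kernel, and we let $h_\nu$ be the sum of these kernels. Finally, $(I-(1-\varepsilon)K)1=\varepsilon$ gives $G_\nu1=0$, which is the asserted identity for $\int h_\nu\,ds_z$. ∎

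We add two abstract points, the terminals $1$ and $2$. Let $\mathcal V$ consist of the functions $v\in V^\infty$, extended by arbitrary terminal values $v_1,v_2$. States are extended by $y_i=T_i$.

We define a measure space $(X,m)$ of *links* $e$. Each link has two end points $e^\pm$ and a *law* $k_e(t)\ge0$. At frequency $\nu$, the law is $\partial_tB(\nu,t)$, and there are two kinds of links:

- links from $x\in\Gamma_r$ to $z\in\Gamma_r$, with measure $\frac12h_\nu(x,z)\,ds_x\,ds_z\,d\nu$;
- links from $x\in\Gamma_i$ to terminal $i$, with measure $\varepsilon(x,\nu)\,ds_x\,d\nu$.

At each frequency, the total mass is at most $|\Gamma|$. In the gray case, we integrate out $\nu$, and every link has the law $4\sigma t^3$. Put

$$
d_ev=v(e^+)-v(e^-),\qquad j_e(y)=\int_{y(e^-)}^{y(e^+)}k_e(t)\,dt,
$$

$$
\mathcal A(y;v)=\int_\Omega\kappa\nabla y\cdot\nabla v\,dx+\int_Xj_e(y)\,d_ev\,dm.\tag{3.1}
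$$

**Lemma 3.2.** *Under (A1)–(A3), a state exists. Every state satisfies*

$$
\mathcal A(y;v)=Q\,(v_1-v_2)\qquad\forall v\in\mathcal V.\tag{3.2}
$$

*All states have the same flow $Q=Q(T_1,T_2)$, and $(T_1-T_2)\,Q>0$ if $T_1\ne T_2$.*

*Proof:* Write $J=[\underline T,\overline T]$ and $\Lambda=4\sigma\overline T^3$. By Lemma 3.1, the map $y\mapsto\Lambda y-\mathcal N(y)$ preserves the order of $J$-valued functions, and $\mathcal N(\underline T)\le0\le\mathcal N(\overline T)$. Starting from $y^0=\underline T$, solve

$$
\int_\Omega\kappa\nabla y^{n+1}\cdot\nabla v\,dx+\Lambda\int_\Gamma y^{n+1}v\,ds=\int_\Gamma(\Lambda y^n-\mathcal N(y^n))\,v\,ds\qquad\forall v\in H^1(\Omega).
$$

By the weak maximum principle, the iterates increase and stay in $J$. The right-hand sides converge in $L^2(\Gamma)$ by dominated convergence. Hence the iterates converge in $H^1(\Omega)$ to a state.

Taking $v=1$ in (2.1) gives $\int_{\Gamma_2}\mathcal N(y)\,ds=Q$. Together with the symmetry of $h_\nu$, this turns (2.1) into (3.2).

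Let $y,\tilde y$ be states with flows $Q,\tilde Q$. We test the difference of their equations (3.2) with $\min\{1,n(y-\tilde y)^+\}$, extended by $v_1=1$ and $v_2=0$. The volume term is nonnegative, so letting $n\to\infty$ gives

$$
Q-\tilde Q\ge\int_X(j_e(y)-j_e(\tilde y))\,d_e\chi\,dm .
$$

Here $\chi$ is the indicator function of $\{y>\tilde y\}$ together with terminal $1$. Since $y\ge\tilde y$ where $\chi=1$ and $y\le\tilde y$ where $\chi=0$, the integrand is nonnegative. By symmetry, $Q=\tilde Q$.

Finally, $(T_1-T_2)Q=\mathcal A(y;y)\ge0$. If this number vanishes, then $y$ is a constant that equals both $T_1$ and $T_2$. ∎

### 3.2. Comparison with a linear equation

We now consider any *two-terminal system* of the form (3.1), in the following sense.

- The conductivity may be a bounded Borel function $\kappa(x,t)$ with values in the symmetric positive semidefinite matrices. In (3.1), it is evaluated at $t=y(x)$.
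- The links form any measure space, with jointly measurable laws $k_e(t)\ge0$ such that $\int_Xk_e(t)\,dm$ is locally bounded in $t$.
- $\mathcal V$ is a vector space of bounded functions that lie in $H^1(\Omega)$ and have values at the terminals and at almost all end points. It is stable under composition with Lipschitz functions.

Either $\Omega$ or $X$ may be empty, so finite networks are included. We use two hypotheses.

**(H1)** (Balance): The function $y\in\mathcal V$ has terminal values $T_1\ne T_2$, takes its values in $J$, and satisfies (3.2).

**(H2)** (Envelope): There are a temperature $\theta$, bounded Borel functions $f,g\ge0$ on $J$, and a measurable set $X'\subset X$ such that, for $t$ in the interior of $J$, $x\in\Omega$, and $e\notin X'$,

$$
g(t)\kappa(x,\theta)\le\kappa(x,t)\le f(t)\kappa(x,\theta),\qquad g(t)k_e(\theta)\le k_e(t)\le f(t)k_e(\theta).
$$

The exceptional set $X'$ is empty except in Section 6. Define

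$$
\mathcal E_\theta(v)=\int_\Omega\kappa(x,\theta)\nabla v\cdot\nabla v\,dx+\int_{X\setminus X'}k_e(\theta)(d_ev)^2\,dm,
$$

$$
C(\theta)=\inf\{\mathcal E_\theta(v):v\in\mathcal V,\ 0\le v\le1,\ v_1=1,\ v_2=0\}.
$$

The number $C(\theta)$ does not depend on the state or on the direction of the flow.

**Lemma 3.3.** *Assume (H1) and (H2), and let $\varrho=\int_{X'}|j_e(y)|\,dm$. Then*

$$
C(\theta)\int_Jg\,dt\ \le\ |Q|\ \le\ C(\theta)\int_Jf\,dt+2\varrho .\tag{3.3}
$$

*Proof:* Let $\Phi,\Psi$ be primitives of $f,g$. For every nondecreasing Lipschitz function $\phi$, both integrands of $\mathcal A(y;\phi(y))$ are nonnegative. Hence (3.2) gives

$$
\mathcal A(y;\Phi(y))=|Q|\int_Jf,\qquad \mathcal A(y;\Psi(y))=|Q|\int_Jg .\tag{3.4}
$$

The endpoints of $J$ play no role below, since $\nabla y=0$ a.e. on each level set of $y$.

We start with the lower bound. The numbers $j_e(y)$ and $d_e\Psi(y)$ cannot have opposite signs. Therefore (H2) implies, in $\Omega$ and for $e\notin X'$,

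$$
\begin{aligned}
\kappa(x,\theta)\nabla\Psi(y)\cdot\nabla\Psi(y)&\le\kappa(x,y)\nabla y\cdot\nabla\Psi(y),\\
k_e(\theta)\,(d_e\Psi(y))^2&\le j_e(y)\,d_e\Psi(y).
\end{aligned}\tag{3.5}
$$

We may assume $\int_Jg>0$. Then $(\Psi(y)-\Psi(T_2))/(\Psi(T_1)-\Psi(T_2))$ is admissible in the definition of $C(\theta)$, and so

$$
C(\theta)\Big(\int_Jg\Big)^2\le\mathcal E_\theta(\Psi(y))\le\mathcal A(y;\Psi(y))=|Q|\int_Jg .
$$

For the upper bound, let $v$ be any admissible function. By (H2) and the Cauchy–Schwarz inequality for the matrix $\kappa(x,y)$,

$$
\begin{aligned}
\big(\kappa(x,y)\nabla y\cdot\nabla v\big)^2&\le\big(\kappa(x,y)\nabla y\cdot\nabla\Phi(y)\big)\big(\kappa(x,\theta)\nabla v\cdot\nabla v\big),\\
\big(j_e(y)\,d_ev\big)^2&\le\big(j_e(y)\,d_e\Phi(y)\big)\big(k_e(\theta)(d_ev)^2\big)\qquad(e\notin X').
\end{aligned}
$$

On $X'$ we use $|d_ev|\le1$. Taking square roots, integrating, and applying (3.4), we obtain

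$$
|Q|=|\mathcal A(y;v)|\le\Big(|Q|\,\mathcal E_\theta(v)\int_Jf\Big)^{1/2}+\varrho
\le\frac{|Q|}2+\frac{\mathcal E_\theta(v)}2\int_Jf+\varrho .
$$

It remains to take the infimum over $v$. ∎

### 3.3. Two elements in series

Let $k_-,k_+$ be bounded positive Borel functions on $(T_c,T_h)$.

**Definition 3.4.** A scalar or matrix law $k$ *lies between* $k_-$ and $k_+$ if $k/k_-$ is nondecreasing and $k/k_+$ is nonincreasing on $(T_c,T_h)$. The *matching temperature* $\theta\in(T_c,T_h)$ and the number $R(k_-,k_+)$ are defined by

$$
R(k_-,k_+)=\frac{\int_{T_c}^\theta k_-\,dt}{\int_\theta^{T_h}k_-\,dt}=\frac{\int_\theta^{T_h}k_+\,dt}{\int_{T_c}^\theta k_+\,dt}.\tag{3.6}
$$

As $\theta$ grows, the first quotient increases continuously from $0$ to $\infty$, and the second decreases from $\infty$ to $0$. Thus $\theta$ is well defined. Lying between two laws restricts only the temperature dependence of $k$, not its size.

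The *series* of $c_+k_+$ and $c_-k_-$, with constants $c_\pm>0$, is the system with one junction temperature $s$ determined by

$$
Q=c_+\int_s^{T_1}k_+\,dt=c_-\int_{T_2}^sk_-\,dt .
$$

We call it *matched* if $c_+\int_\theta^{T_h}k_+=c_-\int_{T_c}^\theta k_-$. Part (i) of the next lemma is the two-segment calculation, cf. [2, 6, 14].

**Lemma 3.5.**

(i) *A matched series has $Q_+/Q_-=R(k_-,k_+)$.*

(ii) *Consider a two-terminal system in which all $\kappa(x,\cdot)$ and all $k_e$ with $e\notin X'$ lie between $k_-$ and $k_+$. Let $y$ and $w$ satisfy (H1) with terminal values $(T_h,T_c)$ and $(T_c,T_h)$, and with flows $Q_+$ and $-Q_-$. Then*

$$
Q_+\le R(k_-,k_+)\,Q_-+2\int_{X'}|j_e(y)|\,dm .
$$

*Proof:* (i) In the forward direction, $s=\theta$. Dividing the matching condition by (3.6) gives $c_+\int_{T_c}^\theta k_+=c_-\int_\theta^{T_h}k_-$. Hence $s=\theta$ in the reverse direction as well, and the claim follows from (3.6).

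(ii) Normalize $k_\pm(\theta)=1$ and set

$$
(f,g)=(k_-,k_+)\ \text{ for }t<\theta,\qquad(f,g)=(k_+,k_-)\ \text{ for }t\ge\theta .
$$

The monotonicity conditions of Definition 3.4 give (H2). With $R=R(k_-,k_+)$, (3.6) yields

$$
\int_{T_c}^{T_h}f=\int_{T_c}^\theta k_-+\int_\theta^{T_h}k_+=R\int_\theta^{T_h}k_-+R\int_{T_c}^\theta k_+=R\int_{T_c}^{T_h}g .
$$

Now apply the upper bound in (3.3) to $y$ and the lower bound to $w$. ∎

## 4. The rectification bound

Throughout this section, (A1)–(A3) hold and $\varepsilon$ is gray.

**Theorem 4.1.** *For $0\le\tau<1$, equation (1.2) has exactly one positive root $R_*(\tau)$. It is continuous and strictly decreasing in $\tau$. For all $0<T_c<T_h$,*

$$
\frac{Q_+}{Q_-}<R_*(T_c/T_h)<R_*(0)=2.6296\ldots
$$

*Proof:* With $p=R/(1+R)$, equation (1.2) becomes

$$
p+(1-p)\tau=(1-p+p\tau^4)^{1/4}.\tag{4.1}
$$

As $p$ runs through $[0,1]$, the left side increases from $\tau$ to $1$, and the right side decreases from $1$ to $\tau$. There is thus a unique root $p(\tau)\in(0,1)$, and it depends continuously on $\tau$.

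For fixed $p\in(0,1)$, the left side is affine in $\tau$, the right side is strictly convex, and they agree at $\tau=1$. If they also agree at $\tau_0<1$, the left side is larger on $(\tau_0,1)$. Hence $p(\tau)<p(\tau_0)$ there.

All laws in the gray model lie between $k_-=1$ and $k_+=t^3$. For this pair, (3.6) reads

$$
\theta=\frac{T_c+RT_h}{1+R},\qquad\theta^4=\frac{T_h^4+RT_c^4}{1+R}.
$$

Eliminating $\theta$ gives (1.2), so Lemma 3.5 implies $Q_+\le R_*Q_-$.

It remains to exclude equality. Since $Q_->0$, the reverse state satisfies $w<T_h$ on a subset of $\Gamma_2$ of positive measure. For $x$ in this subset, the interval $(w(x),T_h)$ meets $(\theta,T_h)$, where $g(t)=1<(t/\theta)^3$. The second inequality in (3.5) is therefore strict on a set of links of positive measure. Consequently,

$$
Q_+\le C(\theta)\int_Jf=R_*\,C(\theta)\int_Jg<R_*Q_- .\qquad∎
$$

The same comparison controls the flow at all pairs of temperatures. By truncation, $C(\theta)$ is the minimum over $H^1(\Omega)$ of

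$$
\int_\Omega\kappa|\nabla v|^2dx+4\sigma\theta^3\Big(\int_{\Gamma_r}v\,Gv\,ds+\int_{\Gamma_1}\varepsilon(v-1)^2ds+\int_{\Gamma_2}\varepsilon v^2ds\Big).
$$

It is positive, and it is computed by solving the linearized equation [9, (6.1)] once, at the constant state $\theta$.

**Theorem 4.2.** *For all $T_1,T_2,\theta>0$,*

$$
Q(T_1,T_2)\le C(\theta)\Big(\frac{T_1^4-\theta^4}{4\theta^3}+\theta-T_2\Big).\tag{4.2}
$$

*In particular, for finitely many pairs $(T_{1,n},T_{2,n})$ and weights $p_n\ge0$ with sum $1$,*

$$
\sum_np_n\,Q(T_{1,n},T_{2,n})\ge0\quad\Longrightarrow\quad\sum_np_nT_{2,n}\le\Big(\sum_np_nT_{1,n}^4\Big)^{1/4}.\tag{4.3}
$$

*Proof:* Hypothesis (H2) holds with $f=\max\{1,(t/\theta)^3\}$ and $g=\min\{1,(t/\theta)^3\}$. Let $\Phi,\Psi$ be the primitives that vanish at $\theta$. At every $t$, each of them equals one of the two numbers

$$
t-\theta\ \le\ \frac{t^4-\theta^4}{4\theta^3}.
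$$

By (3.3), $Q\le C(\theta)(\Phi(T_1)-\Phi(T_2))$ if $T_1>T_2$, and $Q\le C(\theta)(\Psi(T_1)-\Psi(T_2))$ if $T_1<T_2$. If $T_1=T_2$, then $Q=0$. In each case (4.2) follows. For (4.3), choose $\theta^4=\sum_np_nT_{1,n}^4$ and average. ∎

Thus a quasi-static cycle cannot move heat into a reservoir whose mean temperature exceeds the quartic mean of the other one.

## 5. The optimal value

We now reproduce a series of two elements inside an arbitrary geometry. The radiating element will be a patch of $\Gamma_1$.

Choose a small Lipschitz coordinate cylinder $U$ around an interior point of $\Gamma_1$, with closure disjoint from $\overline{\Gamma_2}\cup\overline{\Omega_g}$, such that $D=U\cap\Omega$ is a Lipschitz domain. Put $P=U\cap\Gamma_0$ and, for $\lambda>0$,

$$
\begin{aligned}
\gamma_0&=\min\Big\{\int_\Omega|\nabla v|^2dx:\ v=1\text{ on }D,\ v=0\text{ on }\Gamma_2\Big\},\\
\gamma_\lambda&=\min\Big\{\int_\Omega|\nabla v|^2dx+\frac{4\sigma T_c^3}{\lambda}\int_{\Gamma_2}v^2ds:\ v=1\text{ on }D\Big\}.
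\end{aligned}
$$

Then $0<\gamma_\lambda\le\gamma_0<\infty$. As $\lambda\to0$, the minimizers of the second problem are bounded in $H^1(\Omega)$, and their weak limits vanish on $\Gamma_2$. Hence $\gamma_\lambda\to\gamma_0$.

**Lemma 5.1.** *Let $\lambda>0$, and let $\beta:(0,\infty)\to[0,1]$ be measurable and not a.e. zero. Set*

$$
E(t)=|P|\int_0^\infty\beta(\nu)B(\nu,t)\,d\nu,
$$

*and let $Q_\pm^0$ be the flows through the series of $c_+k_+=E'$ and $c_-k_-=\lambda\gamma_0$. Then there is a sequence of coefficients satisfying (A2), gray if $\beta$ is constant, along which all accumulation points of $Q_\pm/Q_\pm^0$ lie in $[\gamma_\lambda/\gamma_0,1]$.*

*Proof:* Let $\kappa_n=n$ on $D$ and $\kappa_n=\lambda$ elsewhere. Let $\varepsilon_n=1$ on $\Gamma_2$, $\varepsilon_n=\max\{\beta,1/n\}$ on $P$, and $\varepsilon_n=1/n$ on the rest of $\Gamma$. Fix one of the two directions, and let $y_n$ and $Q_n$ be the states and flows.

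We have $|Q_n|\le\sigma T_h^4|\Gamma_1|$, so (3.2) with $v=y_n$ bounds $\int\kappa_n|\nabla y_n|^2dx$. Every subsequence therefore has a further subsequence such that $y_n\rightharpoonup y$ in $H^1(\Omega)$ and the traces converge in $L^2(\Gamma)$. The limit equals a constant $s\in J$ on $D$, and

$$
Q_n\to Q:=E(T_1)-E(s).
$$

By Lemma 3.1, the radiation term on $\Gamma_r$ is $O(1/n)$. For $v\in V^\infty$ that is constant on $D$, the limit of (2.1) is thus

$$
\lambda\int_\Omega\nabla y\cdot\nabla v\,dx+\int_{\Gamma_2}\sigma(y^4-T_2^4)\,v\,ds=Q\,v|_D .
$$

The choice $v=y-T_2$ gives

$$
Q\,(s-T_2)\ge\lambda\int_\Omega|\nabla y|^2dx+4\sigma T_c^3\int_{\Gamma_2}(y-T_2)^2ds\ge\lambda\gamma_\lambda(s-T_2)^2 .
$$

The minimizer defining $\gamma_0$ has values in $[0,1]$. Inserting it gives

$$
Q^2\le\lambda^2\gamma_0\int_\Omega|\nabla y|^2dx\le\lambda\gamma_0\,Q\,(s-T_2).
$$

Hence, for some $\gamma\in[\gamma_\lambda,\gamma_0]$,

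$$
Q=E(T_1)-E(s)=\lambda\gamma\,(s-T_2).
$$

The series satisfies the same equations with $\gamma_0$, a junction temperature $s^0$, and a flow $Q^0$. Since $E$ is increasing and $\gamma\le\gamma_0$, the number $s$ lies between $s^0$ and $T_1$. The first expression for $Q$ now gives $|Q|\le|Q^0|$, and the second gives $|Q|\ge(\gamma/\gamma_0)|Q^0|$. ∎

**Theorem 5.2.** *For every geometry satisfying (A1) and (A3), the supremum of $Q_+/Q_-$ over all gray coefficients satisfying (A2) is $R_*(T_c/T_h)$. It is not attained. In particular, $R_*(0)$ is the best bound valid for all temperatures.*

*Proof:* Take $\beta$ constant, so that $E'$ is a multiple of $t^3$, and choose $\lambda$ such that the series is matched. Then $Q_+^0/Q_-^0=R_*(T_c/T_h)$, and $\lambda$ is proportional to $\beta$. Apply Lemma 5.1 and let $\beta\to0$. The remaining assertions follow from Theorem 4.1. ∎

## 6. Spectrally selective walls

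We now admit all emissivities in (A2). Fix $0<T_c<T_h$ and a geometry satisfying (A1) and (A3). For small $q>0$, define

$$
\mathcal R(q)=\sup\big\{Q_+/Q_-:\ (\kappa,\varepsilon)\text{ satisfies (A2) and }Q_+\ge q\,\sigma T_h^4|\Gamma|\big\}.
$$

**Lemma 6.1.** *Let $E_N\in C^1[T_c,T_h]$ satisfy $E_N'>0$ and, uniformly in $t$ as $N\to\infty$,*

$$
E_N(t)/E_N(T_h)=\exp\big(N/T_h-N/t+O(1)\big).
$$

*Then the matching temperature of the pair $(1,E_N')$ tends to $T_h$, and*

$$
R(1,E_N')\sim\Big(1-\frac{T_c}{T_h}\Big)\frac{N/T_h}{\log(N/T_h)} .
$$

*Proof:* Write $R=R(1,E_N')$. By (3.6),

$$
1+R=\frac{T_h-T_c}{T_h-\theta}=\frac{E_N(T_h)-E_N(T_c)}{E_N(\theta)-E_N(T_c)} .
$$

If $\theta$ stayed away from $T_h$ along a subsequence, the first quotient would be bounded and the second unbounded. Hence $\theta\to T_h$, $R\to\infty$, and $E_N(T_c)/E_N(\theta)\to0$. Taking logarithms gives

$$
\log(1+R)=\frac{N(T_h-\theta)}{\theta T_h}+O(1)=\frac{N(T_h-T_c)}{\theta T_h(1+R)}+O(1).
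$$

Thus $R\log R\sim(1-T_c/T_h)N/T_h$, which implies the claim. ∎

**Theorem 6.2.** *Under (A1)–(A3), we have for every $N>0$*

$$
Q_+\le R\big(1,\partial_tB(N,\cdot)\big)\,Q_-+2|\Gamma|\int_N^\infty B(\nu,T_h)\,d\nu.\tag{6.1}
$$

*Moreover,*

$$
\mathcal R(q)=\Big(1-\frac{T_c}{T_h}+o(1)\Big)\frac{\log(1/q)}{\log\log(1/q)}\qquad(q\to0),\tag{6.2}
$$

*and the upper estimate in (6.2) is uniform in the geometry.*

*Proof:* Up to a factor depending only on $\nu$, the law $\partial_tB(\nu,t)$ equals $t^{-2}\sinh^{-2}(\nu/2t)$. Therefore

$$
t\,\partial_t\log\partial_tB(\nu,t)=2\xi\coth\xi-2,\qquad\xi=\frac{\nu}{2t}.
$$

This expression is positive and increasing in $\nu$. Consequently, conduction and all links with $\nu\le N$ lie between $1$ and $\partial_tB(N,\cdot)$. Let $X'$ consist of the links with $\nu>N$. On these, $|j_e(y)|\le B(\nu,T_h)$, so Lemma 3.5(ii) gives (6.1).

Let $L=\log(1/q)$. Uniformly for $t\in[T_c,T_h]$ and $N\ge T_h$, we have

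$$
\int_N^\infty B(\nu,t)\,d\nu\asymp N^3e^{-N/t}.\tag{6.3}
$$

For the upper estimate, choose $N=T_h(L+5\log L)$. For every design admitted in $\mathcal R(q)$, the last term in (6.1) is then $O(L^{-2})\,Q_+$, with a constant independent of the geometry. Lemma 6.1 with $E_N=B(N,\cdot)$ gives the assertion.

For the lower estimate, choose $N=T_hL$. In Lemma 5.1, let $\beta$ be the indicator function of $(N,\infty)$, and choose $\lambda$ such that the series is matched. By (6.3), Lemma 6.1 applies to the resulting function $E$. Hence $R=Q_+^0/Q_-^0$ has the asymptotics on the right of (6.2). Furthermore,

$$
Q_+^0=\frac R{1+R}\big(E(T_h)-E(T_c)\big)\asymp L^3q,\qquad\lambda=\frac{Q_+^0}{\gamma_0(\theta-T_c)}\to0 .
$$

Lemma 5.1 therefore provides coefficients with $Q_\pm=(1+o(1))Q_\pm^0$. They satisfy the constraint on $Q_+$ for small $q$, because $L^3\to\infty$. ∎

## 7. Temperature-dependent conductivities

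Lemma 3.5 applies beyond (1.1). Consider a body as in (A1) with a possibly anisotropic conductivity $\kappa(x,t)$ as in Section 3.2, with gray radiation or without radiation. Part of $\Gamma_0$ may be insulated. Each terminal may be radiative, as before, or an ideal contact. In the latter case, we omit the links to terminal $i$ and require $v=v_i$ on $\Gamma_i$ in the definition of $\mathcal V$.

A weak solution is a function $y\in\mathcal V$ with the prescribed terminal values such that $\mathcal A(y;v)=0$ whenever $v_1=v_2=0$. Since $\mathcal A(y;1)=0$, this is equivalent to (3.2) for some number $Q$, which is the heat flow.

**Theorem 7.1.** *Let $k_\pm$ be as in Section 3.3, with $k_+/k_-$ nondecreasing. Suppose that every $\kappa(x,\cdot)$ lies between $k_-$ and $k_+$, and that $t^3$ does so if radiation is present. Then any forward and reverse weak solutions with values in $[T_c,T_h]$ satisfy*

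$$
Q_+\le R(k_-,k_+)\,Q_- .
$$

*Equality holds for a laterally insulated slab with ideal contacts, made of two layers of suitable thicknesses with conductivities $k_+$ and $k_-$.*

*Proof:* The inequality is Lemma 3.5(ii) with $X'=\emptyset$. The slab is a series in which $c_\pm$ equals the cross section divided by the thickness of the layer. The thicknesses can be chosen so that it is matched. ∎

In particular, no composite of two materials with a monotone conductivity ratio improves on two layers. Also, the bound $Q_+\le R_*Q_-$ persists whenever $\kappa(x,t)$ is nondecreasing and $t^{-3}\kappa(x,t)$ is nonincreasing in $t$.

**Corollary 7.2.** *If there is no radiation and $\kappa(x,t)$ is affine in $t\in[T_c,T_h]$, then such solutions satisfy $Q_+\le3\,Q_-$ in every geometry.*

*Proof:* We have

$$
(T_h-T_c)\,\kappa(x,t)=(T_h-t)\,\kappa(x,T_c)+(t-T_c)\,\kappa(x,T_h).
$$

Hence $\kappa(x,\cdot)$ lies between $k_-=T_h-t$ and $k_+=t-T_c$. For this pair, (3.6) gives $\theta=(T_c+T_h)/2$ and $R=3$. ∎

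One might suspect that layering is optimal for any collection of materials. This is false, already for networks of rods. A rod with law $k$ and shape factor $c>0$ carries the flow $c\int_{T'}^Tk\,dt$ between end temperatures $T$ and $T'$.

**Theorem 7.3.** *For each $\delta\in(0,\frac12)$, there are four positive, piecewise constant conductivity laws with the following properties:*

(i) *Every finite chain of rods made of these materials has $Q_+/Q_-\le1/(1-\delta)$.*

(ii) *A network of six such rods has $Q_+/Q_->2(1-\delta)$.*

*Proof:* After an affine change of the temperature scale, $[T_c,T_h]=[0,3]$. For $0<\mu<1$, let $k_i=\mu$ on $Z_i$ and $k_i=1$ elsewhere, where

$$
Z_0=\emptyset,\quad Z_1=(1,2),\quad Z_2=(0,1)\cup(2,3),\quad Z_3=(2-\delta,2+\delta).
$$

(i) Absorb the shape factors into the length variable $x$, and let $k_x$ be the law at $x$. The forward state $y$ decreases from $3$ to $0$, and the reverse state $w$ increases from $0$ to $3$, with

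$$
y'=-Q_+/k_x(y),\qquad w'=Q_-/k_x(w).
$$

We choose an interval $S$ of the chain as follows.

- If $y\ge2$ at the point where $w=1$, let $S=\{0<w<1\}$. Then $2<y<3$ on $S$.
- If $y\le1$ at the point where $w=2$, let $S=\{2+\delta<w<3\}$. Then $0<y<1$ on $S$.
- If neither holds, let $S=\{1<w<2-\delta\}$. Then $1<y<2$ on $S$.

In each case, $k_i(y)\le k_i(w)$ on $S$ for all four laws. Therefore

$$
\frac{1-\delta}{Q_-}\le\int_S\frac{dx}{k_x(w)}\le\int_S\frac{dx}{k_x(y)}\le\frac1{Q_+}.
$$

(ii) Define $\xi$ by

$$
\frac{1-\xi}{1-\delta}=\frac2{2-\delta}+\frac\xi\delta.\tag{7.1}
$$

Comparing the two sides at $\xi=0$ and $\xi=\delta$ shows that $0<\xi<\delta$. The network has terminals $1,2$ and inner nodes $a,b,c$. First let $\mu=0$, and assign to the nodes $(1,a,b,c,2)$ the temperatures

$$
y=(3,\ 2+\delta,\ 2-\delta,\ 2,\ 0),\qquad w=(0,\ 1-\xi,\ 1,\ 2-\xi/\delta,\ 3).
$$

The rods and their flows are as follows.

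| Rod | Law | Shape factor | Flow for $y$ | Flow for $w$ |
|---|---|---|---|---|
| $1\to a$ | $k_0$ | $1/(1-\delta)$ | $1$ | $-(1-\xi)/(1-\delta)$ |
| $a\to c$ | $k_1$ | $1/\delta$ | $1$ | $-\xi/\delta$ |
| $c\to2$ | $k_2$ | $1$ | $1$ | $-\xi/\delta$ |
| $1\to b$ | $k_2$ | $1/\delta$ | $1$ | $0$ |
| $b\to2$ | $k_0$ | $1/(2-\delta)$ | $1$ | $-2/(2-\delta)$ |
| $a\to b$ | $k_3$ | $2/((2-\delta)\xi)$ | $0$ | $-2/(2-\delta)$ |

By (7.1), the flows balance at all inner nodes. Hence $Q_+=2$ and $Q_-<1/(1-\delta)$ for $\mu=0$.

For $\mu>0$, states with values in $[0,3]$ exist by Brouwer's theorem. Indeed, subtracting a small multiple of the net outflow from each inner temperature defines a continuous, order-preserving map of $[0,3]^3$ into itself. As $\mu\to0$, these states accumulate only at states of the network with $\mu=0$. The argument with $\chi$ in Lemma 3.2 shows that the limiting states have the terminal flows just computed. Thus (ii) holds for small $\mu>0$. ∎

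## 8. Numerical values

We evaluate (1.2) for the external temperature $T_c=293$ K used in [9]. For $T_h$, we take the two temperature levels of the computations there and the upper end of the range for sublimation growth. The last column is the bound obtained by freezing the coefficients, that is, from Lemma 3.3 with constant $f$ and $g$. All entries are rounded.

| $T_h$ | Matching temperature $\theta$ | Optimal value $R_*$ | $(T_h/T_c)^3$ |
|---|---|---|---|
| 450 K | 383 K | 1.360 | 3.6 |
| 2000 K | 1484 K | 2.306 | 318 |
| 3000 K | 2207 K | 2.414 | 1073 |
| $\to\infty$ | $0.7245\,T_h$ | 2.630 | $\to\infty$ |

Between room temperature and 2000 K, the linearized radiative conductance changes by a factor of more than 300. Nevertheless, exchanging the reservoirs changes the heat flow in (1.1) by a factor of less than 2.31.
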